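# A SHORT PROOF OF GLOBAL CONVERGENCE FOR AN ACTIVE-SET MEMORYLESS QUASI-NEWTON METHOD FOR BOUND CONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the global convergence theorem of Nishio, Nakayama, Narushima and Yabe for their active-set memoryless quasi-Newton method. The theorem says that all accumulation points of the iterates are stationary. We assume, as they do, that the level set is compact, that the gradient is Lipschitz continuous on it, and that the free variables are eventually identified if the iterates converge. The proof rests on one inequality between the directional derivative and the projected gradient residual. It uses neither eigenvalue formulas nor an external convergence theorem, and it does not need their linear independence assumption.

2010 *Mathematics Subject Classification.* 90C30, 90C53.

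*Key words and phrases.* Bound constraints, active-set method, memoryless Broyden family, Armijo line search, global convergence.

## 1. Introduction

This paper is concerned with the problem

$$
\min_{x\in K} f(x),\qquad K=\{x\in R^n \mid l_i\le (x)_i\le u_i,\ i=1,\dots,n\}, \tag{1.1}
$$

where $-\infty\le l_i<u_i\le\infty$ and $f:R^n\to R$ has a continuous gradient $g$. We write $(v)_i$ for the components of a vector $v$ and $\|v\|$ for its Euclidean norm. The iteration under study is

$$
x_{k+1}=x_k+\eta_kd_k, \tag{1.2}
$$

with direction $d_k$ and step size $\eta_k$, and $g_k$ stands for $g(x_k)$.

Facchinei, Júdice and Soares [7] developed a method that moves the variables estimated to be active toward their bounds and takes a Newton-type step in the others. Yuan and Lu [14] used a limited memory BFGS step instead, shortened so as to remain feasible. Nishio et al. [12] modified this direction and built it from memoryless quasi-Newton matrices [13] of the spectral-scaling Broyden family [10].

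The main result of [12] is its Theorem 2.4, on global convergence. The argument outlined there has three stages. First, the matrices are bounded by estimating the eigenvalues given by Al-Baali [2]. Second, stationarity of $x_k$ is characterized by $d_k=0$. Third, a general convergence result of [7], which places four conditions on the directions, is applied. The same authors also treat the method in [9]. We have not had access to that text, so our comparisons refer to [12].

Here we prove the theorem directly. The matrix bounds follow from homogeneity and compactness. The rest comes from the inequality

$$
-g_k^Td_k\ge m\,\alpha_k\|\rho(x_k)\|^2,
$$

where $m>0$ is a constant, $\rho$ is the projected gradient residual, and $\alpha_k$ is the factor that shortens the free part of the direction. The line search drives the left side to zero. Hence $\alpha_k$ tends to zero near a nonstationary accumulation point, and we show that the identification hypothesis rules this out.

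Several ingredients are known, although we prove all that we use. The residual $\rho$ is a standard measure of stationarity (see, for example, [6]). Our estimate for the active components is of the kind used in [7] and [6, proof of Proposition 5], and the line search argument is the textbook one [3]. Uniform bounds for this matrix family without a linear independence assumption are stated in [11, Proposition 3]. The device of trapping the iterates near an accumulation point by means of the decrease of $f$ is familiar from Absil et al. [1] and from quasi-Fejér sequences [5].

Section 2 recalls the method and proves the theorem. Section 3 compares the proof with the original route.

## 2. The method and its global convergence

We recall the algorithm of [12] and then prove two auxiliary results and the theorem.

A point $x\in K$ is *stationary* if, for each $i$, $(g(x))_i>0$ implies $(x)_i=l_i$ and $(g(x))_i<0$ implies $(x)_i=u_i$. These are the KKT conditions of (1.1). For $x\in K$, let $(\rho(x))_i$ be the point of the interval $[(x)_i-u_i,\ (x)_i-l_i]$ nearest to $(g(x))_i$. The map $\rho$ is continuous on $K$ and vanishes exactly at the stationary points. Since the interval contains $0$,

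$$
|(\rho(x))_i|\le|(g(x))_i|. \tag{2.1}
$$

Let $a_i,b_i:K\to[0,c]$ be continuous functions, where $c$ is a constant, such that $a_i(x)>0$ when $(x)_i=l_i$ and $b_i(x)>0$ when $(x)_i=u_i$. The active and free indices are estimated by

$$
\begin{aligned}
L_k&=\{i\mid (x_k)_i\le l_i+a_i(x_k)(g_k)_i\}, & A_k&=L_k\cup U_k,\\
U_k&=\{i\mid (x_k)_i\ge u_i+b_i(x_k)(g_k)_i\}, & F_k&=\{1,\dots,n\}\setminus A_k .
\end{aligned}
$$

If $x_k\in K$ and $i\in L_k$, then $0\le (x_k)_i-l_i\le a_i(x_k)(g_k)_i$. Here $a_i(x_k)=0$ is impossible, because it would force $(x_k)_i=l_i$. This and the symmetric argument for $U_k$ give

$$
0\le (x_k)_i-l_i\le c\,(g_k)_i\quad(i\in L_k),\qquad
0\le u_i-(x_k)_i\le -c\,(g_k)_i\quad(i\in U_k). \tag{2.2}
$$

In particular, $L_k$ and $U_k$ are disjoint, since $l_i<u_i$.

For a matrix $H_k$ and an index set $J$, write $q^J=(H_k)_{JJ}(g_k)_J$, where the subscripts select a principal submatrix and a subvector. The method singles out the set

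$$
T_k=\{i\in F_k\mid (x_k)_i=l_i,\ (g_k)_i<0<(q^{F_k})_i\ \text{ or }\ (x_k)_i=u_i,\ (q^{F_k})_i<0<(g_k)_i\}.
$$

We shall use only the fact that $T_k\subset F_k$. The search direction [12, (2.4)–(2.6)] is given by

$$
(p_k)_i=\begin{cases}0,& i\in A_k,\\ (q^{F_k\setminus T_k})_i,& i\in F_k\setminus T_k,\\ (H_k)_{ii}(g_k)_i,& i\in T_k,\end{cases}
\qquad
(d_k)_i=\begin{cases}l_i-(x_k)_i,& i\in L_k,\\ u_i-(x_k)_i,& i\in U_k,\\ -\alpha_k(p_k)_i,& i\in F_k,\end{cases} \tag{2.3}
$$

where

$$
\alpha_k=\max\{\alpha\in[0,1]\mid x_k-\alpha p_k\in K\}. \tag{2.4}
$$

The matrices come from the memoryless Broyden family with the spectral scaling of [4] and the regularization of [8]. Put

$$
H(s,z,\gamma,\phi)=I-\frac{zz^T}{z^Tz}+\frac{ss^T}{\gamma\,s^Tz}+\phi\,ww^T,\qquad
w=\|z\|\left(\frac{s}{s^Tz}-\frac{z}{z^Tz}\right). \tag{2.5}
$$

With $s_k=x_{k+1}-x_k$ and $z_k=g_{k+1}-g_k+\zeta_ks_k$, the method takes $H_{k+1}=H(s_k,z_k,\gamma_k,\phi_k)$. As prescribed in [12, (2.14)–(2.16), (2.18)], its parameters satisfy

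$$
\underline\gamma\le\gamma_k\le\overline\gamma,\qquad
0\le\phi_k\le\overline\phi,\qquad
0\le\zeta_k\le\overline\zeta,\qquad
s_k^Tz_k\ge\underline\zeta\|s_k\|^2 \tag{2.6}
$$

for fixed positive constants $\underline\gamma,\overline\gamma,\overline\phi,\underline\zeta,\overline\zeta$. The formula does not determine $H_0$, and we allow any symmetric positive definite matrix. If $s_k=0$, a case excluded by the assumptions of [12], we set $H_{k+1}=H_0$.

**Algorithm 1** (Nishio et al. [12]).

- **Step 0:** Choose $x_0\in K$, $H_0$ and $\sigma,\beta\in(0,1)$, and put $k=0$.
- **Step 1:** Form $d_k$ from (2.3) and (2.4).
- **Step 2:** Let $\eta_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ such that
$$
f(x_k+td_k)\le f(x_k)+\sigma t\,g_k^Td_k. \tag{2.7}
$$
- **Step 3:** Form $x_{k+1}$ from (1.2) and $H_{k+1}$ as above, subject to (2.6). Increase $k$ by one and return to Step 1.

The stopping test is omitted because the theorem concerns an infinite sequence of iterates. We keep the first two assumptions of [12].

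**Assumption 1.** The set $\Omega=\{x\in K\mid f(x)\le f(x_0)\}$ is compact.

**Assumption 2.** There is a constant $\Lambda$ such that $\|g(x)-g(y)\|\le\Lambda\|x-y\|$ for all $x,y\in\Omega$.

We begin by bounding the matrices.

**Proposition 2.1.** *Under Assumption 2, there are constants $0<m\le1$ and $M$, independent of $k$, such that*

$$
m\|v\|^2\le v^TH_kv\le M\|v\|^2\qquad(v\in R^n)
$$

*whenever $x_0,\dots,x_k\in\Omega$.*

*Proof.* The matrix (2.5) is unchanged when $s$ and $z$ are both divided by $\|s\|$. Hence, by (2.6) and Assumption 2, $H_k$ is either $H_0$ or a matrix $H(s,z,\gamma,\phi)$ with

$$
\|s\|=1,\quad \|z\|\le\Lambda+\overline\zeta,\quad s^Tz\ge\underline\zeta,\quad
\underline\gamma\le\gamma\le\overline\gamma,\quad 0\le\phi\le\overline\phi .
$$

Together with $\|v\|=1$, these conditions define a compact set, on which

$$
v^TH(s,z,\gamma,\phi)v=\left(1-\frac{(z^Tv)^2}{\|z\|^2}\right)+\frac{(s^Tv)^2}{\gamma\,s^Tz}+\phi\,(w^Tv)^2
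$$

is continuous. All three terms are nonnegative. The first vanishes only for $v=\pm z/\|z\|$, and then the second is positive. So this function has a positive minimum and a finite maximum. Since $H_0$ is positive definite, the result follows. $\square$

The next lemma contains the inequality announced in the introduction. We write $\delta_k=-g_k^Td_k$.

**Lemma 2.2.** *Under Assumptions 1 and 2, the iterates of Algorithm 1 lie in $\Omega$, the sequence $\{p_k\}$ is bounded, $\delta_k\to0$, and*

$$
m\,\alpha_k\|\rho(x_k)\|^2\le\delta_k,\qquad (d_k)_i^2\le c\,\delta_k\quad(i\in A_k). \tag{2.8}
$$

*Proof.* Suppose that $x_0,\dots,x_k\in\Omega$. The vector $(p_k)_{F_k}$ is obtained from $(g_k)_{F_k}$ by a block diagonal matrix whose blocks are principal submatrices of $H_k$. These blocks inherit the bounds of Proposition 2.1, so

$$
\|p_k\|\le M\|g_k\|,\qquad g_k^Tp_k\ge m\sum_{i\in F_k}(g_k)_i^2. \tag{2.9}
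$$

For $i\in A_k$, (2.2) and the definition of $\rho$ give

$$
(g_k)_i(d_k)_i\le0,\qquad |(\rho(x_k))_i|\le|(d_k)_i|\le c\,|(g_k)_i|. \tag{2.10}
$$

Consequently,

$$
\delta_k\ge\sum_{i\in A_k}|(g_k)_i|\,|(d_k)_i|+m\alpha_k\sum_{i\in F_k}(g_k)_i^2 .
$$

By (2.1) and (2.10), the $i$-th term of either sum is at least $(\rho(x_k))_i^2$, and the $i$-th term of the first sum is also at least $(d_k)_i^2/c$. As $m\alpha_k\le1$, this proves (2.8).

By construction $x_k+d_k\in K$, so $x_{k+1}\in K$ by convexity. Moreover, (2.7) gives

$$
f(x_k)-f(x_{k+1})\ge\sigma\eta_k\delta_k\ge0. \tag{2.11}
$$

By induction, all iterates lie in $\Omega$. Thus $\{g_k\}$ is bounded, and so are $\{p_k\}$ and $\{d_k\}$ by (2.9) and (2.10).

Now fix $\varepsilon>0$. Since $g$ is uniformly continuous on bounded sets, there is $\tau\in(0,1]$ such that

$$
g(x_k+td_k)^Td_k\le-\delta_k+(1-\sigma)\varepsilon\qquad\text{for all }k\text{ and all }t\in[0,\tau].
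$$

If $\delta_k\ge\varepsilon$, the right side is at most $-\sigma\delta_k$, and integration shows that (2.7) holds for every $t\in[0,\tau]$. Then $\eta_k\ge\beta\tau$, and $f$ decreases by at least $\sigma\beta\tau\varepsilon$ in (2.11). This can happen only finitely often, because $f$ is bounded below on $\Omega$. Hence $\delta_k\to0$. $\square$

We can now prove global convergence.

**Theorem 2.3.** *Let Assumptions 1 and 2 hold, and let $\{x_k\}$ be generated by Algorithm 1. Assume that, if the whole sequence $\{x_k\}$ converges to a point $\bar x$, then*

$$
F_k\subset\{i\mid l_i<(\bar x)_i<u_i\}\quad\text{for all large }k. \tag{2.12}
$$

*Then $\{x_k\}$ has an accumulation point, and all its accumulation points are stationary for* (1.1).

*Proof.* Accumulation points exist because $\Omega$ is compact. Suppose that one of them, $\bar x$, has $\rho(\bar x)\ne0$. Take $P>0$ with $\|p_k\|\le P$ for all $k$, and take $r>0$ so small that

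- (i) $\|\rho(x)\|\ge r$ for all $x\in K$ with $\|x-\bar x\|<r$;
- (ii) each bound $l_i$ or $u_i$ either equals $(\bar x)_i$ or is at distance at least $2r$ from it.

By (i) and (2.8),

$$
\alpha_k\le\frac{\delta_k}{mr^2}\qquad\text{whenever }\|x_k-\bar x\|<r. \tag{2.13}
$$

We claim that $x_k\to\bar x$. Choose $k_0$ such that $c\,\delta_k\le r^2$ for $k\ge k_0$, and consider any $k\ge k_0$ with $\|x_k-\bar x\|<r$. For $i\in A_k$, the number $(x_k+d_k)_i$ is $l_i$ or $u_i$, and by (2.8) its distance from $(\bar x)_i$ is less than $2r$. By (ii) it equals $(\bar x)_i$. So the step multiplies the active components of $x_k-\bar x$ by $1-\eta_k\in[0,1)$, while it changes the free components by $-\eta_k\alpha_kp_k$. With $C=P/(\sigma mr^2)$, (2.13) and (2.11) therefore give

$$
\|x_{k+1}-\bar x\|\le\|x_k-\bar x\|+P\eta_k\alpha_k\le\|x_k-\bar x\|+C\bigl(f(x_k)-f(x_{k+1})\bigr). \tag{2.14}
$$

Put $V_k=\|x_k-\bar x\|+C(f(x_k)-f(\bar x))$. Since $f(x_k)$ decreases to $f(\bar x)$, we have $\|x_k-\bar x\|\le V_k$ and $\liminf V_k=0$. By (2.14), $V_{k+1}\le V_k$ whenever $k\ge k_0$ and $V_k<r$. Thus $V_k$ is eventually nonincreasing and tends to $0$, which proves the claim.

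By (2.12) and (ii), for large $k$ every $(x_k)_i$ with $i\in F_k$ is at distance at least $r$ from both of its bounds. Then (2.4) gives $\alpha_k\ge\min\{1,r/P\}$. This contradicts (2.13), since $\delta_k\to0$. $\square$

**Remark 2.4.** Theorem 2.3 contains [12, Theorem 2.4], which assumes equality in (2.12) and also the linear independence of $s_k$ and $z_k$. We have read the condition "$x_k\to\bar x$" of [12] as convergence of the whole sequence, which is the reading that assumes least. If the hypothesis is instead imposed along every convergent subsequence, the claim in the proof can be skipped: the last paragraph, applied to a subsequence converging to $\bar x$, contradicts (2.13) at once.

## 3. Conclusion

We have proved the convergence theorem of [12] under Assumptions 1 and 2 and the identification hypothesis (2.12), using only elementary calculus and compactness. A sum of three nonnegative terms replaces the eigenvalue formulas and their estimation. The first inequality in (2.8) treats all KKT conditions together, so no characterization of stationarity by $d_k=0$ is required and the definition of $T_k$ never has to be examined. The general convergence result of [7] is not used.
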